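# A short proof of the characterization of the optimal ROC curve

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of Liu and Zhu [2022], their Theorem 1, which determines the optimal Receiver Operating Characteristic (ROC) curve over all measurable classifiers. The curve is written as one integral, from which its optimality and its shape are read off together. Section A states the theorem, and Section B discusses earlier proofs. Section C lists consequences for the constrained, weighted and cutoff methods. Section D contains two lemmas, and Section E contains the remaining proofs. The main theorem needs only Section D and the first proof in Section E.

## A Setting and main theorem

Let $(X,Y)$ take values in $\mathbb R^p\times\{-1,1\}$, with $p^\pm=\mathbb P(Y=\pm1)>0$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Liu and Zhu take $X$ to be continuous. We assume this in its weakest sense: $\mathbb P(X=x)=0$ for every $x$. The law of $\eta(X)$ is arbitrary and may have point masses, including at $0$ and $1$.

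The conditional laws $P_\pm$ of $X$ given $Y=\pm1$ satisfy

$$p^+\,dP_+=\eta\,d\mathbb P_X,\qquad p^-\,dP_-=(1-\eta)\,d\mathbb P_X. \tag{1}$$

In particular, $P_-(\eta=1)=0$.

We identify a classifier $h$ with the Borel set $R=\{h=1\}$. Its false and true positive rates are $\mathrm{FPR}=P_-(R)$ and $\mathrm{TPR}=P_+(R)$. A pair $(u',v')$ *dominates* a different pair $(u,v)$ if $u'\le u$ and $v'\ge v$. The *Pareto frontier* of a set consists of its points that are dominated by no other point of the set. The optimal ROC curve $\gamma(\mathcal H_a)$ is the Pareto frontier of the FPR-TPR pairs of all measurable classifiers.

For $t\in\mathbb R$ and $\alpha\in[0,1]$, put

$$G(t)=P_-(\eta>t),\qquad c(\alpha)=\inf\{t\in[0,1]:G(t)\le\alpha\},$$

$$\bar\alpha=G(0)=1-\frac{\mathbb P(\eta(X)=0)}{p^-},\qquad s_0=P_+(\eta=1)=\frac{\mathbb P(\eta(X)=1)}{p^+}.$$

The function $G$ is nonincreasing and right-continuous, with left limits $G(t-)=P_-(\eta\ge t)$. For $0\le t<1$, let

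$$\lambda(t)=\frac{p^-t}{p^+(1-t)},$$

which is the likelihood ratio at a point where $\eta=t$. Note that $\lambda(0)=0$ and $\lambda'>0$. We define

$$\boxed{\;s(\alpha)=s_0+\int_0^1\min\{\alpha,G(t)\}\,\lambda'(t)\,dt,\qquad 0\le\alpha\le1.\;} \tag{2}$$

**Theorem 1.**

*(i) For every $\alpha\in[0,1]$, the largest TPR among classifiers with $\mathrm{FPR}\le\alpha$ is $s(\alpha)$. It is attained by a classifier with $\mathrm{FPR}=\alpha$.*

*(ii) The function $s$ is continuous and concave on $[0,1]$, strictly increasing on $[0,\bar\alpha]$, and equal to $1$ on $[\bar\alpha,1]$.*

*(iii) The optimal ROC curve is $\gamma(\mathcal H_a)=\{(\alpha,s(\alpha)):0\le\alpha\le\bar\alpha\}$.*

*(iv) We have $s(0)=\mathbb P(\eta(X)=1)/p^+$. For $\alpha>0$, we have $c(\alpha)<1$ and*

$$s(\alpha)=\frac{c(\alpha)\,\alpha p^-+\mathbb E\big(\eta(X)-c(\alpha)\big)_+}{p^+\,(1-c(\alpha))}. \tag{3}$$

Throughout, we take the results of Liu and Zhu in the form in which their supplement proves them. Formula (3) is the expression in their display (S81). The supplement also prints, at the end of the proof of their Theorem 2, a version with numerator

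$$\mathbb P(\eta(X)>c)-\alpha p^--c\,\mathbb E\,\eta(X)\mathbb I(\eta(X)>c),\qquad c=c(\alpha).$$

That version agrees with (3) only when $G(c)=\alpha$. For $\eta\equiv1/2$ and $0<\alpha<1$ it gives $-2\alpha$, whereas (3) gives the correct value $\alpha$.

## B Earlier proofs

This section identifies the steps that (2) removes and credits the ideas behind it.

Liu and Zhu [2022] begin by classifying all solutions of the constrained problem, in three ranges of $\alpha$. They then compare optimal regions at different levels to bound the increments of $s$ from both sides. Continuity at $0$ takes a further argument with a nested selection of solutions.

Shorter routes are available in the testing literature, where $s$ is the power envelope of the lemma of Neyman and Pearson [1933]. One can show that the size-power pairs of randomized tests form a convex and closed set, by mixing and weak compactness [see Lehmann and Romano, 2005, Section 3.2]. For mutually absolutely continuous $P_\pm$, Sacchetto and Gasparini [2018] obtain the shape of the curve from a theorem on concentration functions.

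The shortest earlier route that we know is duality, which writes the envelope as an infimum of affine functions of $\alpha$ indexed by a Lagrange multiplier. Versions of this representation appear in Rockafellar and Uryasev [2002], Gushchin and Borzykh [2017] and Tabri [2026]. The closest to our setting is Proposition 1 of Gushchin and Borzykh, which identifies the risk function of a binary experiment with an integrated quantile function.

A multiplier proof has to treat the left endpoint separately. When $c(0)=1$, as for two Gaussian classes with different means and a common covariance, the slope at $0$ is infinite and no finite multiplier exists. In (2), the point $\alpha=0$ is like any other.

| Task | Liu and Zhu | Duality | This note |
|---|---|---|---|
| Optimality, $\alpha>0$ | two cases | multiplier inequality | $P(A\cap B)\le\min\{P(A),P(B)\}$ |
| Optimality, $\alpha=0$ | separate case | separate case | no extra step |
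| Concavity | increment bounds | infimum of affine functions | concave integrand |
| Continuity, $\alpha>0$ | increment bounds | regularity of concave functions | continuous integrand |
| Continuity, $\alpha=0$ | nested solutions | limit of large multipliers | no extra step |

All three proofs also construct a threshold region with a prescribed FPR, which is Lemma 2 below. The saving over the original proof is large. The saving over duality is smaller: both endpoint arguments disappear, and no theorem about convex functions is needed. Our proof of Theorem 1 uses only Tonelli's theorem, dominated convergence and the intermediate value theorem. It does not assume the Neyman–Pearson lemma or any theorem on the range of an atomless measure.

The underlying device is classical. Slicing a function into level sets and bounding each intersection by the smaller measure is the usual proof of the Hardy–Littlewood rearrangement inequality, and it is closely related to the bathtub principle [Lieb and Loss, 2001, Theorems 1.13, 1.14 and 3.4]. We claim no new inequality. The simplification comes from taking the resulting bound, together with the singular mass $s_0$, as the definition of the curve.

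## C Consequences for the three methods

The results of this section are also due to Liu and Zhu [2022], and each has a short proof from Theorem 1 and (2). Theorems 2–4 carry their numbers. We do not revisit their conditions on surrogate losses or their results for misspecified models.

We begin with the constrained method, which maximizes TPR subject to $\mathrm{FPR}\le\alpha$.

**Theorem 2.** *Up to $\mathbb P_X$-null sets, the only solution at $\alpha=0$ is $\{\eta=1\}$. For $\alpha>0$ and $c=c(\alpha)$, the solutions are exactly the sets $\{\eta>c\}\cup N$ with $N\subseteq\{\eta=c\}$ and*

$$(1-c)\,\mathbb P(X\in N)\le p^-\big(\alpha-G(c)\big), \tag{4}$$

*where equality is required if $\alpha\le\bar\alpha$.*

Thus a solution has FPR equal to $\alpha$ when $\alpha\le\bar\alpha$, and FPR in $[\bar\alpha,\alpha]$ otherwise.

The next result contains their Propositions S1 and S2 on slopes and linear pieces. We set $\lambda(1)=\infty$.

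**Proposition 1.**

*(i) The one-sided derivatives of $s$ are $s'_+(\alpha)=\lambda(c(\alpha))$ for $\alpha<1$, and $s'_-(\alpha)=\lambda(c(\alpha-))<\infty$ for $\alpha>0$.*

*(ii) If $t<1$ is a point mass of $\eta(X)$, then $c=t$ and $s$ is affine on the nonempty interval $[G(t),G(t-))$. Conversely, if $s$ is affine on a nonempty open interval, then $c$ is constant there and its value is a point mass of $\eta(X)$.*

For the weighted method, let $W=\{w\in[0,1]:\mathbb P(\eta(X)=w)=0\}$, and let $h_w$ be the classifier produced at weight $w$. Correct specification of the model gives $\{h_w=1\}=\{\eta>w\}$ almost surely for every $w\in W$. We use only this property, and we set $c(0-)=1$.

**Theorem 3.** *Under correct specification, the weights in $W$ produce exactly the points $(\alpha,s(\alpha))$ with $0\le\alpha\le\bar\alpha$ such that*

$$c(\alpha)\in W\quad\text{or}\quad c(\alpha)<c(\alpha-). \tag{5}$$

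*Moreover, the closed convex hull of the pairs produced by all $w\in[0,1]$ has Pareto frontier $\gamma(\mathcal H_a)$.*

Condition (5) combines the cases in the original statement:

- For $0<\alpha<\bar\alpha$, it says that $c(\alpha)$ is not a point mass or that $s$ is not differentiable at $\alpha$.
- At $\alpha=0$, it says that $\mathbb P(\eta(X)=1)=0$ or $c(0)<1$.
- At $\alpha=\bar\alpha>0$, it says that $\mathbb P(\eta(X)=0)=0$ or $c(\bar\alpha-)>0$.

For the cutoff method, correct specification gives a discriminant function $f=M(\eta)$ almost surely, with $M$ strictly increasing on $[0,1]$. The method uses the regions $\{f>\delta\}$ for $\delta\in\mathbb R$. If $M$ is infinite at an endpoint, we also allow $\delta=\pm\infty$.

**Theorem 4.** *Under correct specification, if $\eta(X)$ has no point masses, then the cutoff method produces exactly $\gamma(\mathcal H_a)$.*

## D Supporting lemmas

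Two facts are needed for Theorem 1. The first expresses a true positive rate through false positive rates.

**Lemma 1.** *For every Borel set $R$,*

$$P_+(R)=P_+(R\cap\{\eta=1\})+\int_0^1P_-(R\cap\{\eta>t\})\,\lambda'(t)\,dt. \tag{6}$$

**Proof of Lemma 1.** On $\{\eta<1\}$ we have $dP_+=\lambda(\eta)\,dP_-$ by (1), and $\lambda(\eta)=\int_0^1\mathbb I(\eta>t)\lambda'(t)\,dt$. Integrate over $R\cap\{\eta<1\}$, exchange the integrals by Tonelli's theorem, and use $P_-(\eta=1)=0$. ∎

Call a Borel set $R$ a *threshold region* at $c\in[0,1]$ if

$$\{\eta>c\}\cup\{\eta=1\}\subseteq R\subseteq\{\eta\ge c\}.$$

**Lemma 2.** *For every $\alpha\in[0,1]$, there is a threshold region $R_\alpha$ at $c(\alpha)$ with $P_-(R_\alpha)=\alpha$.*

**Proof of Lemma 2.** Write $c=c(\alpha)$. Then $G(t)\le\alpha$ for $t>c$, and $G(t)\ge\alpha$ for $t<c$ (recall that $G=1$ for $t<0$). Letting $t\to c$ from each side gives

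$$G(c)\le\alpha\le G(c-). \tag{7}$$

Choose a real Borel function $z$ such that $z(X)$ has no point masses. If $X$ has a density, the first coordinate will do. In general, take a Borel injection $\mathbb R^p\to\mathbb R$, obtained by interleaving digits. The function

$$u\longmapsto P_-\big(\{\eta>c\}\cup\{\eta=c,\ z\le u\}\big)$$

is continuous on $[-\infty,\infty]$ and runs from $G(c)$ to $G(c-)$. It therefore equals $\alpha$ at some $u$. Adding the $P_-$-null set $\{\eta=1\}$ to the corresponding region gives $R_\alpha$. ∎

## E Proofs

**Proof of Theorem 1.** (i) Suppose that $P_-(R)\le\alpha$. Then

$$P_+(R\cap\{\eta=1\})\le s_0,\qquad P_-(R\cap\{\eta>t\})\le\min\{\alpha,G(t)\},$$

so (6) gives $P_+(R)\le s(\alpha)$. A threshold region contains $\{\eta=1\}$, and for each $t$ it either contains or is contained in $\{\eta>t\}$. For such a region, both bounds are equalities with $\alpha=P_-(R)$. Hence

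$$P_+(R)=s(P_-(R))\quad\text{for every threshold region }R. \tag{8}$$

In particular, $R_\alpha$ attains $(\alpha,s(\alpha))$.

(ii) Taking $R=\mathbb R^p$ in (6) gives $s_0+\int_0^1G\lambda'\,dt=1$. Since $G\le\bar\alpha$ on $[0,1]$, it follows that $s=1$ on $[\bar\alpha,1]$. The integrand in (2) is continuous, concave and nondecreasing in $\alpha$, and it is dominated by the integrable function $G\lambda'$. So $s$ has the same three properties on $[0,1]$. If $\alpha<\beta\le\bar\alpha=G(0)$, then $G>\alpha$ on some interval $[0,\varepsilon)$ by right-continuity. There $\min\{\alpha,G\}<\min\{\beta,G\}$, so $s(\alpha)<s(\beta)$.

(iii) Let $\Gamma$ be the graph of $s$ over $[0,\bar\alpha]$. By (i), every point of $\Gamma$ is attained, and every attained pair $(u,v)$ satisfies $v\le s(u)$. Such a pair equals or is dominated by $(\min\{u,\bar\alpha\},s(u))\in\Gamma$. No point of $\Gamma$ dominates another, since $s$ is strictly increasing on $[0,\bar\alpha]$. As domination is transitive, the Pareto frontier is $\Gamma$.

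(iv) The value $s(0)=s_0$ is immediate from (2). Let $\alpha>0$ and $c=c(\alpha)$. Since $P_-(\eta\ge c)\ge\alpha>0=P_-(\eta=1)$, we have $c<1$. Integrate the identity $\eta-c=(1-c)\eta-c(1-\eta)$ over $R_\alpha$ with respect to $\mathbb P_X$. By (1), the result is

$$\mathbb E(\eta(X)-c)_+=(1-c)\,p^+s(\alpha)-c\,p^-\alpha,$$

which is (3). ∎

The argument for (iii) applies to any set that contains $\Gamma$ and lies in the closed convex set

$$D=\{(u,v):0\le u\le1,\ v\le s(u)\}.$$

In particular, taking the closure of the attained pairs does not change their frontier.

The remaining proofs concern Section C. They use the equivalence

$$G(t)>u\iff t<c(u)\qquad(t,u\in[0,1]), \tag{9}$$

which follows from the definition of $c$ and the first inequality in (7).

**Proof of Theorem 2.** At $\alpha=0$, (1) shows that $R$ is feasible exactly when $R\subseteq\{\eta=1\}$ up to a $\mathbb P_X$-null set. It then has TPR $s_0$ exactly when the two sets agree almost surely.

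For $\alpha>0$ we use the classical equality argument of Neyman and Pearson. By (1) and (3),

$$(1-c)p^+\big(s(\alpha)-P_+(R)\big)=c\,p^-\big(\alpha-P_-(R)\big)+\int\big[(\eta-c)_+-(\eta-c)\mathbb I_R\big]\,d\mathbb P_X .$$

For feasible $R$, both terms on the right are nonnegative, so $R$ is optimal exactly when both vanish. The integral vanishes exactly when $R=\{\eta>c\}\cup N$ almost surely, with $N\subseteq\{\eta=c\}$. For such $R$, feasibility is (4).

If $\alpha<\bar\alpha$, then $c>0$ by (9), and the first term vanishes exactly when (4) is an equality. If $\alpha\ge\bar\alpha$, then $c=0$ and the first term is zero. At $\alpha=\bar\alpha$, the right side of (4) is zero, so equality there is automatic. ∎

**Proof of Proposition 1.** Substitute $\min\{\alpha,G(t)\}=\int_0^\alpha\mathbb I(G(t)>u)\,du$ in (2). Tonelli's theorem and (9) give the integrated quantile form

$$s(\alpha)=s_0+\int_0^\alpha\lambda(c(u))\,du.$$

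By (9), $\{u:c(u)>t\}=[0,G(t))$ for $t\in[0,1]$, so $c$ is nonincreasing and right-continuous. Together with $c<1$ on $(0,1]$, this proves (i).

For (ii), (9) shows that $c=t$ on $[G(t),G(t-))$. This interval has length $(1-t)\mathbb P(\eta(X)=t)/p^-$, and $s$ has constant slope on it. Conversely, if $s$ is affine on an open interval, then (i) shows that $c$ takes a single value $t$ there. By (7), the interval lies in $[G(t),G(t-)]$, so $t$ is a point mass. ∎

**Proof of Theorem 3.** For $w\in W$, the set $\{\eta>w\}$ agrees almost surely with a threshold region. By (8), it produces $(G(w),s(G(w)))$. It remains to decide which $\alpha\in[0,\bar\alpha]$ lie in $G(W)$. For $t\in[0,1]$, (9) gives

$$c(\alpha)\le t<c(\alpha-)\ \Longrightarrow\ G(t)=\alpha\ \Longrightarrow\ c(\alpha)\le t\le c(\alpha-).$$

If $c(\alpha)<c(\alpha-)$, the first interval meets $W$, because $[0,1]\setminus W$ is countable. Otherwise the only candidate is $t=c(\alpha)$, and if it lies in $W$, then $G(t)=\alpha$ by (7). This proves the first claim.

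Let $K$ be the closed convex hull in the statement. Since $K\subseteq D$, it suffices to show that $\Gamma\subseteq K$. As $W$ is dense and $s$ is continuous, $K$ contains $(u,s(u))$ for $u=G(t)$ with $0\le t<1$, and for $u=G(t-)$ with $0<t\le1$. This includes $u=\bar\alpha$ and $u=0$. For $0<\alpha<\bar\alpha$, we have $c=c(\alpha)\in(0,1)$ and $G(c)\le\alpha\le G(c-)$. By Proposition 1 and continuity, $s$ is affine on $[G(c),G(c-)]$. Hence $(\alpha,s(\alpha))\in K$. ∎

**Proof of Theorem 4.** Since $\eta(X)$ has no point masses, each region $\{f>\delta\}$ agrees almost surely with $\{\eta>t\}$ for some $t\in[0,1]$. Every $t$ occurs, by taking $\delta=M(t)$. By (8), the pairs produced are $(G(t),s(G(t)))$. The function $G$ is now continuous and maps $[0,1]$ onto $[0,\bar\alpha]$, so these pairs form $\gamma(\mathcal H_a)$. ∎

## References

A. A. Gushchin and D. A. Borzykh. Integrated quantile functions: properties and applications. *Modern Stochastics: Theory and Applications*, 4(4):285–314, 2017.

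E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, second edition, 2001.

R. Liu and Y. Zhu. On the consistent estimation of optimal Receiver Operating Characteristic (ROC) curve. *Advances in Neural Information Processing Systems*, 35, 2022. With supplementary material.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society of London, Series A*, 231:289–337, 1933.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26(7):1443–1471, 2002.

L. Sacchetto and M. Gasparini. Proper likelihood ratio based ROC curves for general binary classification problems. arXiv:1809.00694, 2018.

R. V. Tabri. A partial-matching proof of the Neyman–Pearson lemma. arXiv:2611.07368, 2026.
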